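\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}

\title{The Invariants of a Tree of Blobs:\\ Limits to Identifiability under the Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Network Multispecies Coalescent model with independent inheritance, the tree of blobs of a binary species network is generically identifiable from gene quartet probabilities, however complicated the blobs may be. This work proves a converse. We determine all polynomial relations among quartet concordance factors that hold on every binary network with a given tree of blobs. Their ideal is generated by the sum-to-one conditions together with linear forms and $2\times2$ minors attached to the edges of the tree. Call a network saturated if it satisfies no other relations. Every network can be made saturated by adding hybridizations without changing its tree of blobs, and on saturated networks a topological feature is generically identifiable if, and only if, it is a function of the unrooted tree of blobs. For the full distribution of rooted gene tree topologies on any fixed finite sample, we describe the corresponding variety, find its dimension, and prove the analogous converse for the rooted tree of blobs.
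\end{abstract}

\section{Introduction}

When species exchange genes, their history is described by a network, and the gene trees formed within it by the Network Multispecies Coalescent (NMSC) model \cite{MK,YDN}. Any attempt to infer the network must decide how much to assume about its \emph{blobs}, the parts in which reticulation occurs. Strong assumptions allow detailed conclusions, but are hard to justify for a particular group of organisms.

Most identifiability results make such assumptions. For level-1 networks, quartet concordance factors ($CF$s) determine most of the semidirected topology and many numerical parameters \cite{SLA,Banos,ABGR}, and 5-taxon gene trees add information on the root and on small cycles \cite{Quintets}. There are also positive results for outer-labeled planar blobs \cite{RBXA}, certain level-2 networks \cite{Level2}, and a class of galled tree-child networks \cite{AABR}. The theorem of Allman, Ba\~nos, Mitchell, and Rhodes \cite{ABMR} is different in kind. It shows that for an arbitrary binary network with generic parameters the $CF$s determine the unrooted \emph{tree of blobs}, obtained by contracting every blob to a node. It underlies the inference method TINNiK \cite{TINNiK}. On the negative side, particular structures are known to be indistinguishable, including some blobs of high level \cite{ABGR,RBXA}. Such examples rule out one feature at a time.

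\medskip

In this work we ask whether the tree of blobs is all that remains identifiable once blobs become sufficiently complicated. To answer this we first determine which polynomial relations, or \emph{invariants}, a tree of blobs imposes on gene tree probabilities. For quartets on four taxa this was settled in \cite{ABMR}. A cut edge forces two of the three $CF$s to agree, and an increasingly elaborate sequence of blobs shows that it forces nothing else. For five or six taxa, invariants have been computed symbolically for individual level-1 networks \cite{ABGR,Quintets}. Here we treat all binary networks with a given tree of blobs, on any number $n\ge4$ of taxa, assuming that lineages choose their parents at hybrid nodes independently.

For quartet $CF$s we find generators of the ideal of invariants, all of degree at most 2, and the dimension of its variety (Theorem \ref{thm:quartet}). For the distribution of rooted gene tree topologies on a fixed finite sample, we describe the variety by one linear dependence condition for each cut edge, and again find its dimension (Theorem \ref{thm:genetree}). For either kind of data, we call a network \emph{saturated} if it has no invariants beyond those of its tree of blobs. Every network is displayed by a saturated one with the same tree of blobs. For quartets, the number of hybrid nodes needed to saturate a blob of degree $d$ grows like $d^4$, and a fixed species tree with random horizontal transfers is saturated with probability tending to 1 as the transfer rate grows.

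Our main result (Theorem \ref{thm:main}) is that on saturated networks the generically identifiable topological features are exactly the functions of the tree of blobs, unrooted for quartets and rooted for gene trees. We also address the question that closes \cite{ABMR}, on distances between blobs. For every tree of blobs and every fixed sample there are networks on which no cut edge length is even locally identifiable from gene tree topologies.

These results rest on a study of a single blob. Lineages entering along the same edge are exchangeable, and we prove that, across all blobs, the probabilities of the forests they form satisfy no further polynomial relation (Theorem \ref{thm:free}). The difficulty is that lineages move independently, so one cannot simply build a blob that produces a chosen mixture of forests. We use instead that the cumulants of forest probabilities add when blobs are placed side by side. A similar use of disjoint unions is made in the theorem of Erd\H os, Lov\'asz, and Spencer on subgraph densities \cite{ELS}. There, however, densities of disconnected graphs are determined by those of connected ones. Here disconnected forests give new independent coordinates, which we show by a calculation in the group algebra of the symmetric group. The passage from one blob to a whole network has the same outline as constructions for Markov models on trees \cite{AR,Sullivant}.

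\medskip

Section \ref{sec:models} gives definitions. Section \ref{sec:blob} treats a single blob, and Sections \ref{sec:quartets} and \ref{sec:genetrees} determine the quartet and gene tree varieties of a tree of blobs. Section \ref{sec:main} deduces the main result and discusses its scope.

\section{Networks and models}\label{sec:models}

\subsection{Phylogenetic networks}

We follow the conventions of \cite{ABMR}. Fix a set $X$ of $n\ge4$ taxa. A \emph{network} $N$ on $X$ is a finite directed acyclic graph, possibly with parallel edges, with a single root of out-degree 2 and leaves of in-degree 1 labelled bijectively by $X$. Every other node is a \emph{tree node}, with one parent edge and two child edges, or a \emph{hybrid node}, with two parent edges and one child edge.

Each edge has a length $\ell_e$ in coalescent units, and the two \emph{hybrid edges} entering a hybrid node have probabilities $\gamma$ and $1-\gamma$. With the $\exp(-\ell_e)$ and the $\gamma$ as coordinates, the numerical parameter space $\Theta_N$ is an open unit cube. Its closure allows lengths $0$ and $\infty$, and probabilities $0$ and $1$.

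A network $N'$ \emph{displays} $N$ if $N$ is obtained from $N'$ by deleting at most one hybrid edge at each hybrid node, deleting whatever is no longer ancestral to a taxon, suppressing nodes of in- and out-degree 1, and removing a root of out-degree 1.

\subsection{Blobs and modules}

A \emph{blob} is a connected component of the graph left by deleting all cut edges.

\begin{definition}[\cite{ABMR}]
The \emph{reduced rooted tree of blobs} $T^+(N)$ is obtained by discarding everything above the lowest node lying on all paths from the root to the leaves, contracting each blob to a node, and suppressing nodes of in- and out-degree 1. Undirecting it, and suppressing the root if it has degree 2, gives the \emph{reduced unrooted tree of blobs} $T(N)$.
\end{definition}

We omit the word ``reduced'' from now on. An internal node $v$ of $T^+(N)$ has at least two children, and corresponds to a blob $B_v$. An edge of a tree on $X$ is \emph{internal} if it has at least two taxa on each side. The next notion lets us treat blobs apart from their networks.

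\begin{definition}
A \emph{module} with $m$ inputs is a finite directed acyclic graph with one source, its \emph{top}, and $m$ labelled sinks, its \emph{inputs}. Its numerical parameters are edge lengths in $[0,\infty]$ and, at each node other than the top, a probability distribution on the parent edges. It is \emph{binary} if the top and inputs have degree 1, and all other nodes are tree or hybrid nodes.
\end{definition}

By inserting edges of length 0 and suppressing nodes of in- and out-degree 1, any module can be made binary without changing how lineages may behave in it. This multiplies the number of edges by at most a constant, and we do it without further comment.

Suppose each internal node $v$ of a rooted tree $T^+$ is given a module $M_v$ with one input for each child. We \emph{glue} these by identifying each input with the top of the child's module, or labelling it by the child's taxon, then suppressing degree-2 nodes and removing the topmost edge. Every network $N$ with $T^+(N)=T^+$ arises in this way. Indeed, for each non-root internal $v$ exactly one cut edge enters $B_v$, and cutting these edges at interior points divides $N$ into modules $M_v$, which we call its \emph{pieces}.

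For binary modules $M,M'$ with $m$ inputs, form $M\parallel M'$ as follows. Identify the two tops to make a tree node, identify the two $i$th inputs to make a hybrid node for each $i$, and attach a new edge above the former node and below each of the latter.

\begin{lemma}\label{lem:glue}
Let $T^+$ be a rooted tree on $X$ whose internal nodes have at least two children. For any modules $M_v,M_v'$, gluing the $M_v\parallel M_v'$ gives a network with rooted tree of blobs $T^+$. It displays both the network glued from the $M_v$ and the network glued from the $M_v'$.
\end{lemma}

\begin{proof}
Each edge of $M_v$ lies on a directed path from the top to some input. Together with a path to the same input in $M_v'$, this forms an undirected cycle. The same holds with $M_v,M_v'$ interchanged, so their edges make up a single blob. The remaining edges are cut edges, and correspond to the edges of $T^+$. For the last claim, delete at each new hybrid node the edge belonging to $M_v'$, or at each the edge belonging to $M_v$.
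\end{proof}

\subsection{Coalescent model on networks and its invariants}

Fix a finite set $Y$ of genes, at least one sampled from each taxon. Under the NMSC their lineages move toward the root, each pair in a common edge coalescing at rate 1, and each lineage choosing its parent edge at a hybrid node independently of the others. Lineages that reach the root finish coalescing in a population of infinite duration. We use two standard properties. The process restricted to a subset of the genes is the process started from that subset. Also, lineages at a common node are \emph{exchangeable}: their future does not depend on their labels or their past.

The \emph{gene tree distribution} is the resulting distribution of rooted binary topological trees on $Y$. For one gene from each of four taxa $a,b,c,d$, the probability that the gene tree displays the unrooted quartet $ab|cd$ is $CF_{ab|cd}$. All these probabilities are polynomials on $\Theta_N$, and the formulas remain valid on its closure.

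\begin{definition}
Let $V(N)$ and $W(N)$ be the Zariski closures, over $\C$, of the sets of $CF$ vectors and of gene tree distributions arising from $N$. Let $V(T)$ be the closure of the union of all $V(N)$ with $T(N)=T$, and $W(T^+)$ that of the union of all $W(N)$ with $T^+(N)=T^+$. The network $N$ is \emph{quartet-saturated} if $V(N)=V(T(N))$, and \emph{$Y$-saturated} if $W(N)=W(T^+(N))$.
\end{definition}

If $N'$ displays $N$, then every distribution arising from $N$ arises from a point in the closure of $\Theta_{N'}$. So a network that displays a saturated network with the same tree of blobs is itself saturated.

\begin{definition}\label{def:ident}
A function $f$ on a class of networks is \emph{generically identifiable} from a data type if there are sets $\mathcal E_N\subset\Theta_N$ of measure zero such that $f(N)=f(N')$ whenever networks $N,N'$ in the class give the same data for some $\theta\in\Theta_N\setminus\mathcal E_N$ and $\theta'\in\Theta_{N'}\setminus\mathcal E_{N'}$.
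\end{definition}

\begin{theorem}[\cite{ABMR}]\label{thm:ABMR}
On the class of all networks on $X$, the function $N\mapsto T(N)$ is generically identifiable from quartet $CF$s.
\end{theorem}

\section{Invariants of a single blob}\label{sec:blob}

A \emph{forest} on a finite set $S$ is a collection of rooted binary trees whose leaf sets partition $S$. It is \emph{proper} if none of its trees is a single leaf, and $F|_U$ denotes the forest it induces on $U\subseteq S$. A \emph{law} on $S$ is a real function on the forests on $S$ whose values sum to 1. Negative values are allowed.

Fix a partition $S=S_1\sqcup\dots\sqcup S_m$ into nonempty blocks, and let $\Gamma=\prod_i\Sym(S_i)$. Let $L(S_1,\dots,S_m)$ be the affine space of $\Gamma$-invariant laws. If the lineages $S_i$ are placed at the $i$th input of a module, the forest they have formed on reaching the top has a law in this space.

For a law $\mu$ and a proper forest $F$ on $U\subseteq S$, put
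\[
r_F=\sum_{G:\ G|_U=F}\mu(G).
\]
For a module, this is the probability that the lineages $U$ alone form $F$. Deleting single-leaf trees gives a bijection $G\mapsto G^\circ$ from forests on $S$ to proper forests on subsets of $S$. If $G|_U=F$, then either $G^\circ=F$ or $G^\circ$ has more leaves than $F$, so the map $\mu\mapsto r$ is unitriangular. It commutes with $\Gamma$, and $r_\emptyset=1$. Thus the $r_F$, with one $F$ from each $\Gamma$-orbit of nonempty proper forests, are affine coordinates on $L(S_1,\dots,S_m)$.

\begin{definition}
A module is \emph{$k$-free} if those coordinates $r_F$ for which $F$ has at most $k$ leaves are algebraically independent functions of its parameters. It is \emph{free} if it is $|S|$-free, that is, if its laws are Zariski dense in $L(S_1,\dots,S_m)$.
\end{definition}

If $H$ is $k$-free then so is $M\parallel H$, since all lineages can be directed into $H$.

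To construct $k$-free modules we change coordinates. Consider the commutative algebra with basis the proper forests on subsets of $S$, where the product of two forests is their union if their leaf sets are disjoint and is 0 otherwise. Nonempty forests are nilpotent, so we may define \emph{cumulants} $\kappa_F$ by $\sum_F\kappa_FF=\log\sum_F r_FF$. Explicitly,
\begin{equation}\label{eq:cumulant}
\kappa_F=\sum(-1)^{q-1}(q-1)!\;r_{F_1}\cdots r_{F_q},
\end{equation}
where the sum is over the partitions of the set of trees of $F$ into nonempty forests $F_1,\dots,F_q$.

\medskip

Let $F$ be a nonempty proper forest on $U\subseteq S$, and $w=(\tau_1,\dots,\tau_p)$ a word of transpositions of $U$. Call $w$ \emph{connected} if its letters, viewed as edges, form a connected graph on $U$. We build a module $H(F,w)$ from the following parts.
\begin{itemize}
\item There is a copy of $F$, with the root of each tree joined by an edge to the top. All these edges have infinite length.
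\item For each $u\in U$, a \emph{track} runs upward from the input at which $u$ is placed to the leaf $u$ of this copy.
\item For $g=1,\dots,p$ in turn, the two tracks transposed by $\tau_g$ merge into one edge, \emph{gate} $g$, and then separate. The gate has length $t_g$, and we put $\zeta_g=1-\exp(-t_g)$. The gates divide the tracks into \emph{segments}, each an edge of length 0.
\item Each input, and the upper end of each gate, is joined to the top by a \emph{bypass} edge of length 0.
\end{itemize}
A lineage at an input or at the upper end of a gate enters each segment $s$ that begins there with probability $\epsilon_s$, and otherwise takes the bypass. All cumulants of $H(F,w)$ are polynomials in the $\epsilon_s$ and $\zeta_g$.

\begin{lemma}\label{lem:coeff}
Suppose $w$ is connected, and let $F'$ be a nonempty proper forest on $U'\subseteq S$. For the module $H(F,w)$, the coefficient of $\prod_s\epsilon_s\prod_g\zeta_g$ in $\kappa_{F'}$ is
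\[
(-1)^p\sum_{j\in\{0,1\}^p}\#\bigl\{\beta:\ \tau_p^{j_p}\cdots\tau_1^{j_1}\beta\,F'=F\bigr\},
\]
where $\beta$ ranges over the bijections $U'\to U$ that preserve the blocks $S_i$.
\end{lemma}

\begin{proof}
A product $r_{F'_1}\cdots r_{F'_q}$ in \eqref{eq:cumulant} is the probability that $q$ independent runs of the process, started from the leaves of $F'_1,\dots,F'_q$, produce those forests. Write it as a sum over joint histories of the runs. The weight of a history is a product of a factor $\epsilon_s$ for each lineage entering a segment $s$, a factor $1-\sum\epsilon_s$ for each lineage taking a bypass (summed over the segments beginning at the same node), and a polynomial in the $\zeta_g$. Suppose our monomial occurs in this weight, and count lineages over all the runs together.

No segment is entered twice, so at most two lineages enter each gate. The variables of the two segments leaving a gate occur only in the factors contributed by lineages leaving that gate. Each such factor has degree 1, so at least two lineages leave. Hence exactly two lineages enter each gate, and they do not coalesce there. A lineage taking a bypass would therefore reach the top as a single leaf, which is impossible since $F'$ is proper. It follows that no bypass is used, and every segment carries exactly one lineage.

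Gate $g$ now contributes $1-\zeta_g$ to the weight if its two lineages belong to the same run, and 1 otherwise. As $\zeta_g$ must occur, they belong to the same run. So each track is occupied by one run along its whole length, and tracks that share a gate are occupied by the same run. Since $w$ is connected, $q=1$.

The histories that remain are specified by the bijection $\beta$ giving each lineage its initial track, and the bits $j_g$ recording whether the two lineages exchange tracks at gate $g$. Each has weight $\prod\epsilon_s\prod(1-\zeta_g)$. One lineage reaches each leaf of the copy of $F$, where the infinite edges force the lineages to coalesce according to $F$. The result is $F'$ exactly when $\tau_p^{j_p}\cdots\tau_1^{j_1}\beta$ carries $F'$ to $F$.
\end{proof}

The gates thus make the trees of $F$ dependent on one another, but at the cost of shuffling the labels by the element
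\[
\omega(w)=(1+\tau_p)\cdots(1+\tau_1)
\]
of the group algebra $\R[\Sym(U)]$. Linear combinations cannot undo this completely, since the sign character vanishes on every $\omega(w)$. However, they can undo all but one transposition.

\begin{lemma}\label{lem:group}
For every transposition $\tau$ of $U$, the element $1+\tau$ is a linear combination of elements $\omega(w)$ with $w$ connected.
\end{lemma}

\begin{proof}
Let $K$ be the two-sided ideal generated by $1+\tau$. As transpositions are conjugate, $K$ does not depend on $\tau$. Fix a connected word $(\tau_1,\dots,\tau_p)$. The group algebra is semisimple, so $K$ is generated by a central idempotent, and $K=K^p$. Thus $K$ is spanned by the products
\[
\sigma_p(1+\tau_p)\sigma_{p-1}\cdots\sigma_1(1+\tau_1)\sigma_0,\qquad \sigma_i\in\Sym(U).
\]
Write each $\sigma_i$ as a product of transpositions, write each of these transpositions $\tau'$ as $(1+\tau')-1$, and expand. Every term is $\pm\omega(w)$ for a word $w$ containing $\tau_1,\dots,\tau_p$, and such a word is connected.
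\end{proof}

This suffices because every nonempty proper forest has a cherry, and so is fixed by a transposition.

\begin{theorem}[Existence of free modules]\label{thm:free}
For each $k\ge2$ there is a constant $C_k$ such that, for all $S_1,\dots,S_m$, there is a $k$-free binary module with at most $C_km^k$ edges. In particular, free modules exist.
\end{theorem}

\begin{proof}
Let $D$ be the number of $\Gamma$-orbits of nonempty proper forests with at most $k$ leaves, so $D=O(m^k)$ for fixed $k$. Let $\kappa\in\R^D$ be the corresponding vector of cumulants.

Fix one such forest $F$, on $U$. For $\omega=\sum_\sigma\omega_\sigma\sigma$ in $\R[\Sym(U)]$, let $c(\omega)\in\R^D$ have $F'$-coordinate $\sum_\sigma\omega_\sigma\,\#\{\beta:\sigma\beta F'=F\}$. By Lemma \ref{lem:coeff}, for connected $w$ the vector $\pm c(\omega(w))$ is the coefficient of a nonconstant monomial in the cumulant vector of $H(F,w)$. Let $\tau$ transpose a cherry of $F$. Then $c(1+\tau)$ has $F'$-coordinate $2\,\#\{\beta:\beta F'=F\}$, which is nonzero exactly when $F'$ is in the orbit of $F$. By Lemma \ref{lem:group} and the linearity of $c$, the unit vector at $F$ is a linear combination of such coefficient vectors. The lengths of the words needed depend only on $|U|\le k$.

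Consequently no nonzero linear form in $\kappa$ is constant on each of the modules $H(F,w)$ so obtained. Their partial derivative vectors therefore span $\R^D$. Since these are polynomial, this remains true if we evaluate them only where $0<\zeta_g<1$ and $0<\epsilon_s<1/(kD)$. Choose $D$ such vectors that form a basis, arising from modules $H_1,\dots,H_D$ at parameter values $\theta_1,\dots,\theta_D$.

Take disjoint copies of the $H_j$, and identify their tops, their corresponding inputs, and the corresponding bypass edges at the inputs. Keep all the $\epsilon_s$, whose sum at each input is less than 1. In the resulting module each tree of a proper forest must form within a single $H_j$, and lineages in different $H_j$ evolve independently. Hence $\sum r_FF$ is the product of the corresponding elements for the $H_j$, and $\kappa$ is the sum of their cumulant vectors. Its Jacobian at $(\theta_1,\dots,\theta_D)$ has rank $D$, so the $D$ cumulants are algebraically independent. They are polynomials in the $D$ coordinates $r_F$, which are thus independent as well. The module has $O(D+m)$ edges for fixed $k$, and making it binary completes the proof.
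\end{proof}

\section{Quartet invariants on large networks}\label{sec:quartets}

In this section the block $S_i$ for an input of a piece $M_v$ is the set of taxa below that input. We first express the $CF$s through quantities attached to single pieces.

Let $e_1,\dots,e_4$ be edges of $T^+=T^+(N)$ at an internal node $v$, where an internal edge may be listed twice. For each $e_i$ that leads to a child of $v$, place a lineage $i$ at the corresponding input of $M_v$. The parent edge contributes no lineage. Define
\[
q_v(e_1e_2|e_3e_4)=\Pr\bigl(\text{the forest formed has a cherry $\{1,2\}$ or $\{3,4\}$}\bigr)+\tfrac13\Pr(\text{no coalescence in }M_v).
\]
The \emph{local parameters} at $v$ are:
\begin{itemize}
\item the $q_v(e_1e_2|e_3e_4)$ for distinct edges, the three values for each set of four edges summing to 1;
\item $y_v(e;f,g)=3q_v(ef|eg)$, for an internal edge $e$ and an unordered pair of two other edges;
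\item $z_v(e,f)=3q_v(ef|ef)$, for an unordered pair of distinct internal edges.
\end{itemize}
When $e$ is the parent edge, $y_v(e;f,g)$ and $z_v(e,f)$ are just the probabilities that two lineages fail to coalesce in $M_v$.

\begin{lemma}\label{lem:factor}
Regard $T^+$ as an undirected tree.
\begin{enumerate}
\item If the taxa $a,b,c,d$ lie beyond distinct edges $e_a,e_b,e_c,e_d$ at a node $v$, then $CF_{ab|cd}=q_v(e_ae_b|e_ce_d)$.
\item Suppose $T^+$ displays $aa'|bb'$, with central path $v_0,\dots,v_k$ and edges $e_i=v_{i-1}v_i$. Let $f,f'$ lead from $v_0$ toward $a,a'$, and $g,g'$ from $v_k$ toward $b,b'$. Then
\begin{equation}\label{eq:monomial}
3CF_{ab|a'b'}=3CF_{ab'|a'b}=y_{v_0}(e_1;f,f')\ \prod_{i=1}^{k-1}z_{v_i}(e_i,e_{i+1})\ \ y_{v_k}(e_k;g,g').
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose at least three of the four genes enter $M_v$, and no coalescence has yet occurred. Any cherry formed in $M_v$ determines the gene quartet. If none forms, at least three exchangeable lineages leave the top, and the three quartets are equally likely. So the conditional quartet probabilities are given by $q_v$. This proves claim 1.

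For claim 2, let $v_j$ be the highest node of the central path. For $i\ne j$ the piece $M_{v_i}$ receives only $a,a'$ or only $b,b'$, and the factor at $v_i$ is the probability that these two lineages do not coalesce in it. If they do, the gene quartet is $aa'|bb'$. If no such coalescence occurs, the first paragraph applies at $v_j$ and gives the remaining factor.
\end{proof}

\begin{lemma}\label{lem:local}
If $M_v$ is 4-free, then the local parameters at $v$, with one omitted from each triple summing to 1, are algebraically independent.
\end{lemma}

\begin{proof}
They are affine functions of the $r_F$ with at most four leaves, so it is enough to show their linear parts are independent. For a forest $G$ on a subset of $\{1,2,3,4\}$, let $\chi(G)$ be $0$ if $G$ has no cherry, $2/3$ if it has a cherry $\{1,2\}$ or $\{3,4\}$, and $-1/3$ otherwise. Then $q_v-1/3$ is the expectation of $\chi$. For a forest $F$ on $U'$, put
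\[
\hat\chi(F)=\sum_{U''\subseteq U'}(-1)^{|U'\setminus U''|}\chi(F|_{U''}).
\]
If $F$ has a single-leaf tree, the terms cancel in pairs. So by M\"obius inversion, $q_v-1/3=\sum_F\hat\chi(F)r_F$, summed over proper forests on subsets of the set $U$ of lineages present. Direct calculation gives $\hat\chi(F)=\chi(F)$ if $F$ is a tree with two or three leaves, and $\hat\chi(F)=(1-4+2)\chi(F)=-\chi(F)$ if $F$ is a pair of cherries. These values are nonzero.

The multiset of inputs occupied by $U$ determines the multiset $\{e_1,\dots,e_4\}$. Group both the local parameters and the coordinates $r_F$ by their multisets of inputs. The coefficient matrix is then block triangular with respect to inclusion, and we need only check that each diagonal block has full row rank.

The block of a parameter $y_v$ or $z_v$ has one row. Choose $F$ on $U$, of one of the three shapes above, so that any two lineages sharing an input form a cherry. No other forest on $U$ is in the orbit of $F$, so the coordinate $r_F$ has coefficient $\hat\chi(F)\ne0$. For four distinct edges, $|U|$ is 3 or 4, and there are three forests on $U$ of the shapes above, in distinct orbits. Their coefficients in the three values of $q_v$ form the matrix $\pm(I-\frac13J)$, where $J$ has all entries 1. Any two of its rows are independent.
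\end{proof}

The linear invariants in the next theorem are known for level-1 networks \cite{ABGR}, and those of type (b) are the ones used in \cite{ABMR}. The point is that the list is complete.

\begin{theorem}[Quartet invariants of a tree of blobs]\label{thm:quartet}
Let $T$ be an unrooted tree on $X$ with no nodes of degree 2. The variety $V(T)$ is irreducible, and its ideal is generated by
\begin{itemize}
\item[(a)] $CF_{ab|cd}+CF_{ac|bd}+CF_{ad|bc}-1$, for each set of four taxa,
\end{itemize}
together with the following for each split $A|B$ of an internal edge of $T$, taken in either order, where $a,a'\in A$ and $b,b',b''\in B$ are distinct:
\begin{itemize}
\item[(b)] $CF_{ab|a'b'}-CF_{ab'|a'b}$;
\item[(c)] $CF_{ab|b'b''}-CF_{a'b|b'b''}$;
\item[(d)] the $2\times2$ minors of the matrix $(CF_{ab|a'b'})$ with rows indexed by the pairs $\{a,a'\}$ and columns by the pairs $\{b,b'\}$.
\end{itemize}
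If the internal node $v$ has degree $d_v$ and meets $i_v$ internal edges, then
\begin{equation}\label{eq:dim}
\dim V(T)=\sum_v\left[2\binom{d_v}{4}+i_v\binom{d_v-1}{2}+\binom{i_v}{2}-\frac{i_v}{2}\right].
\end{equation}
Every network whose pieces are all 4-free is quartet-saturated.
\end{theorem}

\begin{proof}
Treat the local parameters at the nodes of $T$ as indeterminates, subject only to the sum-to-one conditions. The formulas of Lemma \ref{lem:factor}, read on $T$ and supplemented by (a), define a polynomial map $\psi$ to $CF$ vectors.

Let $T(N)=T$. Then $T^+(N)$ is $T$ with at most one edge subdivided by the root. If that edge $e$ is internal, the root contributes a positive factor $z$ to \eqref{eq:monomial} exactly when the central path contains $e$. We absorb this factor into the parameters $y_u(e;\cdot,\cdot)$ and $z_u(e,\cdot)$ at one end $u$ of $e$. Thus $V(N)$ lies in the closure of the image of $\psi$. By Lemma \ref{lem:local}, equality holds if the pieces are 4-free, and such networks exist by Theorem \ref{thm:free} and Lemma \ref{lem:glue}. So $V(T)$ is the closure of the image of $\psi$, which proves irreducibility and the last claim.

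The polynomials (a) and (b) clearly vanish on this image. For (c), the central node or path of $\{a,b,b',b''\}$ lies on the $B$ side of the split, and the same edge leads from it toward $a$ and $a'$. For (d), the product \eqref{eq:monomial} divides at the edge of the split into a part depending on $\{a,a'\}$ and a part depending on $\{b,b'\}$.

To see that these generate the ideal, define a \emph{forked path} to be a path of one or more internal edges, together with an unordered pair of further edges at each end. By (c), a $CF$ is unchanged when a taxon is replaced by another beyond the same edge leaving the central node or path. So modulo (a)--(c) the $CF$s are affine functions of the following variables: two for each set of four edges at a node, and one variable $p_P=3CF_{ab|a'b'}$ for each forked path $P$. Under $\psi$ the former become independent indeterminates, while $p_P$ becomes the monomial \eqref{eq:monomial}. As for any monomial map, the relations are then generated by the binomials
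\[
\prod_{P\in\mathcal P}p_P-\prod_{P\in\mathcal P'}p_P,
\]
where $\mathcal P,\mathcal P'$ are multisets of forked paths giving the same monomial in the $y$ and $z$.

If two forked paths share a central edge, a minor (d) allows us to exchange their parts on one side of that edge. We show that such exchanges turn $\mathcal P$ into $\mathcal P'$. Take $P'\in\mathcal P'$, with nodes $v_0,\dots,v_k$ and edges $e_1,\dots,e_k$. Some $P\in\mathcal P$ has the same factor as $P'$ at $v_0$. Suppose its factors agree with those of $P'$ at $v_0,\dots,v_{i-1}$ but not at $v_i$. Then another $Q\in\mathcal P$ has the factor of $P'$ at $v_i$. Both $P$ and $Q$ contain $e_i$, and an exchange there produces a member agreeing with $P'$ at $v_0,\dots,v_i$. Continuing, we obtain $P'$ as a member of $\mathcal P$. We remove it from both multisets and finish by induction. (This step follows the usual argument for toric fiber products \cite{Sullivant}.)

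Finally, the first three terms in \eqref{eq:dim} count the independent local parameters, and $\sum i_v/2$ is the number of internal edges. For an internal edge $e=uv$, multiplying all $y_u(e;\cdot,\cdot)$ and $z_u(e,\cdot)$ by a nonzero scalar, and dividing the corresponding parameters at $v$ by it, leaves $\psi$ unchanged. So generically we may set one $y_u(e;\cdot,\cdot)$ to 1 for each $e$. Forked paths with one central edge then determine all the other $y$, and those with two determine the $z$. This gives \eqref{eq:dim}.
\end{proof}

For four taxa, \eqref{eq:dim} gives dimensions 1 and 2 for resolved and unresolved trees, as in \cite{ABMR}. For the binary 6-taxon tree with three cherries it gives 6. This is the dimension computed in \cite{ABGR} for a 3-cycle surrounded by three cherries, so that network is already saturated. Larger blobs need many more hybridizations.

\begin{corollary}\label{cor:size}
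There is a constant $C$ such that every $T$ is the tree of blobs of a quartet-saturated network with at most $C\sum_vd_v^4$ hybrid nodes. In any quartet-saturated network, the blob at a node of $T$ of degree $d$ has at least $\frac12\binom d4-\frac{d-2}4$ hybrid nodes.
\end{corollary}

\begin{proof}
For the first claim, root $T$ at an internal node and glue the modules $H_v\parallel H_v$, with $H_v$ the 4-free module of Theorem \ref{thm:free}. For the second, the proof of Lemma \ref{lem:factor}(1) applies with $B_v$ in place of $M_v$. So $2\binom d4$ algebraically independent $CF$s depend only on the parameters inside $B_v$. Counting degrees shows that if $B_v$ has $h$ hybrid nodes then it has at most $d-2+3h$ edges. Hence $d-2+4h\ge2\binom d4$.
\end{proof}

The modules of Section \ref{sec:blob} contain many ancestral populations side by side, and one might suspect that saturating a large blob requires such an artificial history. We show next that ordinary horizontal transfer among the sampled species is enough. A \emph{transfer from $b$ to $a$} adds a hybrid edge from a new node on the pendant edge of $b$ to a new node on the pendant edge of $a$.

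\begin{proposition}\label{prop:transfer}
For each $n\ge4$ there is a finite sequence of ordered pairs of taxa with the following property. Performing the corresponding transfers, in order, on any rooted binary tree on $X$ gives a network whose $CF$s satisfy only the relations (a). This holds even if all the transfer edges are given length 0.
\end{proposition}

\begin{proof}
Let $E=\C^X$, with standard basis $e_a$, dual basis $e_a^*$, and $\one=\sum_a e_a$. Given a metric network and taxa $a,b,c,d$, not necessarily distinct, sample four distinct genes from them and put
\[
\Phi(a,b,c,d)=CF_{ac|bd}-CF_{ad|bc}.
\]
This tensor is antisymmetric in $a,b$ and in $c,d$, is symmetric under exchanging the two pairs, and has zero sum over cyclic permutations of $b,c,d$. The space $\mathcal K\subset\Sym^2(\Lambda^2E)$ of all such tensors is the irreducible $GL(E)$-module of highest weight $(2,2)$ \cite[Lecture 6]{FH}. In particular it is spanned by the squares $(u\wedge u')^2$. Here $u\wedge u'=u\otimes u'-u'\otimes u$, $\alpha^2=\alpha\otimes\alpha$, and $\alpha\cdot\alpha'=\alpha\otimes\alpha'+\alpha'\otimes\alpha$. For $u\in E$ and $\xi\in E^*$, define an operator on $\Lambda^2E$ by
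\[
\pi_{u,\xi}(s\wedge s')=u\wedge\bigl(\xi(s)s'-\xi(s')s\bigr).
\]

Two operations at the leaves act on $\Phi$ by affine maps. A transfer from $b$ to $a$ with probability $\gamma$, with the transfer edge and the two new pendant edges of length 0, replaces $\Phi$ by $g^{\otimes4}\Phi$, where $g=I+\gamma\,e_a\otimes(e_b^*-e_a^*)$. Lengthening the pendant edge of $a$ by $t$ replaces $\Phi(a,b,a,d)$ by $x\Phi(a,b,a,d)+1-x$ for $b,d\ne a$, where $x=\exp(-t)$, and fixes all entries not related to these by symmetry. This is the flow of the vector field
\[
Z_{u,\xi}(\Phi)=(u\wedge\one)^2-(\pi_{u,\xi}\otimes\pi_{u,\xi})\Phi
\]
for $u=e_a$ and $\xi=e_a^*$.

With $\gamma\ne1$ and $x\ne0$ complex, each operation gives a closed connected group of affine maps of $\mathcal K$. A group generated by closed connected subgroups of an algebraic group is closed, and is the product of a finite sequence of them \cite[\S7.5]{Humphreys}. Let $G$ be the group generated here, and fix such a sequence. A tree with all edge lengths 0 has $\Phi=0$. Hence, for the network produced by the transfers in the sequence, the Zariski closure of the possible $\Phi$ contains the orbit $G\cdot0$. The relations defining $\mathcal K$ only link entries with the same multiset of indices, and for four distinct taxa these entries have two degrees of freedom and determine the three $CF$s. So it suffices to show that $G\cdot0$ is dense in $\mathcal K$. We do this by showing that its tangent space $\mathcal T=\{Z(0):Z\in\operatorname{Lie}G\}$ is all of $\mathcal K$.

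The matrices $e_a\otimes(e_b^*-e_a^*)$ span all matrices that annihilate $\one$. So $G$ contains the action of the connected group $\{g\in GL(E):g\one=\one\}$. Conjugating by this group shows that $Z_{u,\xi}\in\operatorname{Lie}G$ whenever $u\notin\C\one$ and $\xi(u)=\xi(\one)=1$. Thus $(u\wedge\one)^2\in\mathcal T$ for all $u$. If also $\eta(u)=\eta(\one)=0$, then differentiating $-Z_{u,\xi+t\eta}$ at $t=0$ shows that $\operatorname{Lie}G$ contains the linear field
\[
A_\eta=\pi_{u,\xi}\otimes\pi_{u,\eta}+\pi_{u,\eta}\otimes\pi_{u,\xi}.
\]
This maps $\mathcal T$ into itself, since $[A_\eta,Z](0)=\pm A_\eta(Z(0))$.

As $n\ge4$, any independent vectors $\one,u,u'$ extend to independent vectors $\one,u,u',u''$. Let $\xi,\eta,\eta'$ take the values $(1,1,0,0)$, $(0,0,1,0)$, $(0,0,0,1)$ on these four. Then
\[
A_\eta\bigl((u'\wedge\one)^2\bigr)=-(u\wedge u')\cdot(u\wedge\one),\qquad
A_{\eta'}\bigl((u'\wedge u'')\cdot(u'\wedge\one)\bigr)=2(u\wedge u')^2.
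\]
The first identity, applied to $u',u''$ in place of $u,u'$, shows that $(u'\wedge u'')\cdot(u'\wedge\one)\in\mathcal T$. The second then gives $(u\wedge u')^2\in\mathcal T$. This holds for a dense set of pairs $u,u'$, so $\mathcal T=\mathcal K$.
\end{proof}

Any network that displays one of these has no invariants of type (b), so it has a star tree of blobs and is quartet-saturated. Now fix a dated binary species tree on extant taxa, and add transfers between each ordered pair of contemporaneous branches by independent Poisson processes of rate $\lambda$. As $\lambda\to\infty$, the probability that the transfers since the last speciation contain a given subsequence tends to 1. So does the probability that the resulting network is quartet-saturated.

\section{Gene tree invariants on large networks}\label{sec:genetrees}

We now turn to whole gene trees. Fix a rooted tree $T^+$ on $X$ whose internal nodes have at least two children, and let $Y_v$ be the set of genes sampled below $v$. The blocks for the piece $M_v$ are the sets $Y_c$ for the children $c$ of $v$, and we write $L_v$ for the corresponding space of laws.

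The basic operation is grafting, which also underlies the recursion for gene tree probabilities in \cite{Quintets}. Let $A\subseteq S$, let $F$ be a forest on $A$, and let $Q$ be a $\Sym(A)$-invariant function on the forests on $S$. Choose a set $R$ containing one leaf from each tree of $F$. Marginalize $Q$ to $R\cup(S\setminus A)$, and then replace each element of $R$ by its tree in $F$. This gives a function $F*Q$ on the forests on $S$, which by invariance does not depend on $R$. Extend linearly to define $\nu*Q$ for any function $\nu$ on the forests on $A$. Total masses multiply under this operation. The point mass $\iota$ at the forest of single leaves satisfies $\iota*Q=Q$.

Write $Q^B$ for the average of $Q$ over $\Sym(B)$. Relabelling leaves shows that
\begin{equation}\label{eq:average}
(\nu*Q)^B=\nu^B*Q\quad\text{if }B\subseteq A,\qquad
(\nu*Q)^B=\nu*Q^B\quad\text{if }B\cap A=\emptyset.
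\end{equation}
Moreover, if $\alpha$ is a $\Sym(A)$-invariant function on the forests on $A$, then $F*(\alpha*Q)=(F*\alpha)*Q$. To see this, in forming $\alpha*Q$ choose the representative of a tree in $R$ whenever the tree meets $R$. Both sides are then obtained by marginalizing $\alpha$ to $R$, grafting onto the marginal of $Q$, and finally grafting $F$. In particular the functions $\alpha$ form a finite-dimensional associative algebra with unit $\iota$.

Let $\varphi(n_1,\dots,n_m)$ be the number of $\Gamma$-orbits of forests on $S_1\sqcup\dots\sqcup S_m$ when $|S_i|=n_i$, and $\varphi_1(n_1,\dots,n_m)$ the number of orbits of single trees. For an internal node $v$, let $\mathbf n_v$ list the sizes $|Y_c|$ over its children.

\begin{theorem}[Gene tree variety of a tree of blobs]\label{thm:genetree}
The variety $W(T^+)$ is irreducible. It is the Zariski closure of the set $\mathcal S$ of laws $P$, supported on rooted binary trees on $Y$, such that
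\begin{itemize}
\item[(a)] $P$ is invariant under permuting the genes of any one taxon, and
\item[(b)] for each non-root internal node $v$, $P$ is a linear combination of the vectors $F*P^{Y_v}$, where $F$ ranges over the forests on $Y_v$.
\end{itemize}
Its dimension is
\[
\varphi_1(\mathbf n_{\rm root})-1+\sum_v\bigl(\varphi(\mathbf n_v)-\varphi(|Y_v|)\bigr),
\]
where the sum is over the non-root internal nodes. Every network whose pieces are all free is $Y$-saturated.
\end{theorem}

\begin{proof}
List the non-root internal nodes as $v_1,\dots,v_t$, with descendants before ancestors. For laws $\mu_i\in L_{v_i}$, and a law $\rho\in L_{\rm root}$ supported on trees, define
\[
\Psi(\mu,\rho)=\mu_1*(\mu_2*(\cdots*(\mu_t*\rho))).
\]
The invariance needed for each graft follows from \eqref{eq:average}. Call $(\mu,\rho)$ \emph{normalized} if $\mu_i^{Y_{v_i}}=\iota$ for all $i$.

\smallskip\noindent\emph{Step 1: $W(T^+)$ is the closure of the image of $\Psi$.}
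Lineages leaving a piece behave like new genes placed at an input of the next piece. So the gene tree distribution of a network is $\Psi(\mu,\rho)$, where the $\mu_i$ are the laws of its non-root pieces and $\rho=\mu_{\rm root}*Q_\infty$, with $Q_\infty$ the law of the coalescent tree in a single population of infinite duration. The map $\mu_{\rm root}\mapsto\mu_{\rm root}*Q_\infty$ fixes every law supported on trees, and so is onto the space of possible $\rho$. If all pieces are free, the $(\mu,\rho)$ that occur are therefore Zariski dense. Such networks exist by Theorem \ref{thm:free} and Lemma \ref{lem:glue}. This proves Step 1, irreducibility, and the last claim.

\smallskip\noindent\emph{Step 2: Generic parameters on any $N$ with $T^+(N)=T^+$ give a point $P\in\mathcal S$.}
Condition (a) is exchangeability. For (b), write $P=\nu*Q$, where $\nu$ is the law of the forest on $Y_v$ at the top of $M_v$, and $Q$ is the gene tree distribution when the genes $Y_v$ start at that point. With $\alpha=\nu^{Y_v}$, equation \eqref{eq:average} gives $P^{Y_v}=\alpha*Q$. The determinant of multiplication by $\alpha$ is a polynomial in the network parameters, and equals 1 when all lengths are 0. So $\alpha$ is generically invertible, and then $P=(\nu*\alpha^{-1})*P^{Y_v}$.

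\smallskip\noindent\emph{Step 3: Every $P\in\mathcal S$ is the image under $\Psi$ of a normalized point.}
By (b), $P=\nu_v*P^{Y_v}$ for some $\nu_v$, necessarily of total mass 1. Averaging gives $P^{Y_v}=\nu_v^{Y_v}*P^{Y_v}$. We may thus replace $\nu_v$ by $\nu_v-\nu_v^{Y_v}+\iota$, and assume $\nu_v^{Y_v}=\iota$.

Let $P_0=P$ and $P_i=(P_{i-1})^{Y_{v_i}}$. These averaging operations commute, since the sets involved are nested or disjoint. Average the equation for $v_i$ over $Y_{v_1},\dots,Y_{v_{i-1}}$ and within each taxon. By \eqref{eq:average} and (a), the result is
\begin{equation}\label{eq:peel}
P_{i-1}=\mu_i*P_i,
\end{equation}
where $\mu_i\in L_{v_i}$ is the average of $\nu_{v_i}$ over the sets $Y_c$ for the children $c$ of $v_i$. Then $\mu_i^{Y_{v_i}}=\iota$, $P_t\in L_{\rm root}$, and $P=\Psi(\mu,P_t)$.

\smallskip

By Steps 1--3, $W(T^+)$ is the closure both of $\mathcal S$ and of the image of the normalized points. Averaging maps $L_v$ onto the space of $\Sym(Y_v)$-invariant laws, so the normalized points form an affine space whose dimension is the stated number. It remains to show that $\Psi$ is generically injective on this space.

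If $P=\Psi(\mu,\rho)$ with $(\mu,\rho)$ normalized, then \eqref{eq:average} gives inductively $P_i=\mu_{i+1}*(\cdots*(\mu_t*\rho))$. So $\rho=P_t$, and \eqref{eq:peel} determines $\mu_i$ provided the vectors $F*P_i$, for forests $F$ on $Y_{v_i}$, are linearly independent. This is a Zariski open condition, so for each $i$ one example suffices. Let $c$ be the child of the root with $Y_{v_i}\subseteq Y_c$, and take every $\mu_j=\iota$. Under $\rho$, let the genes outside $Y_c$ form a uniformly random tree, which the genes of $Y_c$ then join at the top one at a time, in uniformly random order. (Joining lineages one at a time is also the mechanism of the 4-taxon example in \cite{ABMR}.) Then $P_i=\rho$, and in every tree in the support of $F*\rho$ the maximal clades contained in $Y_{v_i}$ are exactly the trees of $F$. The vectors $F*\rho$ thus have disjoint nonempty supports.
\end{proof}

Where the vectors in (b) are independent, the condition says that the maximal minors of a matrix with entries linear in $P$ vanish. We do not claim that these minors generate the ideal.

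For example, take one gene per taxon. For $T^+=(((a,b),c),d)$ we have $\varphi_1(3,1)=4$, $\varphi(2,1)-\varphi(3)=5-3$, and $\varphi(1,1)-\varphi(2)=0$. So $W(T^+)$ has dimension 5, in a space of distributions of dimension 14. For a star tree the dimension is $(2n-3)!!-1$, so a single network produces an open set of gene tree distributions.

\section{Main result}\label{sec:main}

Equal varieties do not by themselves prevent identifiability, since two models may occupy different regions of one variety and be told apart by inequalities. The following lemma provides the overlap we need. It applies to either data type.

\begin{lemma}\label{lem:overlap}
Suppose $N'$ displays $N$, and the two networks have the same variety. Then for any sets $\mathcal E_N,\mathcal E_{N'}$ of measure zero, some $\theta\in\Theta_N\setminus\mathcal E_N$ and $\theta'\in\Theta_{N'}\setminus\mathcal E_{N'}$ give the same data.
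\end{lemma}

\begin{proof}
Let the variety have dimension $\delta$. Its smooth real points form a $\delta$-dimensional manifold $\mathcal M$, open in the set of all its real points. For either network, call a parameter \emph{regular} if it maps into $\mathcal M$ and the parameterization has rank $\delta$ there. Since both parameterizations have Zariski dense image, regular parameters are open and dense in each cube.

Choose a neighborhood of a regular point of $\Theta_N$ on which, in suitable coordinates, the parameterization is the projection of a box onto an open set $O\subset\mathcal M$. As $N'$ displays $N$, some point in the closure of $\Theta_{N'}$ maps into $O$. By continuity a nonempty open subset of $\Theta_{N'}$ does too, and it contains a regular point. So some box in $\Theta_{N'}$ projects in the same way onto a nonempty open set $O'\subseteq O$. By Fubini's theorem, almost every point of $O'$ has a preimage outside $\mathcal E_N$ in the first box, and a preimage outside $\mathcal E_{N'}$ in the second.
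\end{proof}

\begin{theorem}\label{thm:main}
Consider rooted binary networks on a set $X$ of at least four taxa, with a fixed finite sample $Y$, under the NMSC with independent inheritance.
\begin{enumerate}
\item Every network is displayed by a network with the same rooted tree of blobs that is both quartet-saturated and $Y$-saturated.
\item A function on the quartet-saturated networks is generically identifiable from quartet $CF$s if, and only if, its value at $N$ depends only on $T(N)$.
\item A function on the $Y$-saturated networks is generically identifiable from the distribution of rooted gene tree topologies on $Y$ if, and only if, its value at $N$ depends only on $T^+(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For claim 1, replace each piece $M_v$ by $M_v\parallel H_v$ with $H_v$ free, and apply Lemma \ref{lem:glue} and Theorems \ref{thm:quartet} and \ref{thm:genetree}.

Next let $f$ be generically identifiable on the saturated networks, for either data type. Suppose $N,N'$ are saturated and have the same rooted tree of blobs, with pieces $M_v,M_v'$. The network $N''$ glued from the $M_v\parallel M_v'$ has that tree of blobs and displays both. It is therefore saturated, with the same variety, and Lemma \ref{lem:overlap} gives $f(N)=f(N'')=f(N')$. So $f(N)$ depends only on $T^+(N)$.

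For quartets we must also compare different rootings of one unrooted tree $T$. The root is either an internal node of $T$ or lies on an edge. Suppose $N$ is quartet-saturated, the root of $T^+(N)$ lies on the edge $e$, and $u$ is an end of $e$ that is not a leaf. Regard the root piece and $M_u$ together as a single module, so that the modules of $N$ are indexed by $T$ rooted at $u$. Replace each module $M$ by $M\parallel M$. By Lemma \ref{lem:glue}, the resulting network $N'$ displays $N$, and $T^+(N')$ is $T$ rooted at $u$. As $T(N')=T$, it is quartet-saturated, and Lemma \ref{lem:overlap} gives $f(N)=f(N')$. Such moves connect all rootings of $T$, so $f(N)$ depends only on $T(N)$.

The converse in claim 2 is Theorem \ref{thm:ABMR}. For claim 3, form $N^\circ$ from $N$ by attaching an outgroup $o$ at a new root. Its $CF$s on $X$ are those of $N$. Also $CF_{ab|co}$ is the probability that the rooted gene tree on $N$ displays $((a,b),c)$. Indeed, both events are decided by the first coalescence among $a,b,c$ if it occurs below the old root, and otherwise both have probability $1/3$. So the $CF$s of $N^\circ$ are determined by the gene tree distribution of $N$, whatever the two new edge lengths are. By Fubini's theorem, almost every $\theta\in\Theta_N$ extends to a parameter outside the exceptional set for $N^\circ$ in Theorem \ref{thm:ABMR}. Hence $T(N^\circ)$ is generically identifiable, and it determines $T^+(N)$.
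\end{proof}

In particular, any topological feature that is generically identifiable from these data over all binary networks reduces to a function of the tree of blobs on the saturated ones. Metric information on that tree can be lost as well. This was observed in \cite{ABMR} for quartets on four taxa, and the question was raised there for larger networks.

\begin{corollary}\label{cor:lengths}
For any fixed finite sample $Y$, every network is displayed by a network $N'$ with the same rooted tree of blobs and the following property. For generic parameters on $N'$, every sufficiently small change in the lengths of the cut edges can be offset by a change of parameters inside the blobs, leaving the distribution of rooted gene tree topologies on $Y$ unchanged.
\end{corollary}

\begin{proof}
Take the network $N'$ constructed for claim 1, and assign the whole length of each cut edge to the piece above it. When the cut edges have length 0, the laws of the piece at $v$ include those of $H_v$, and so are Zariski dense in $L_v$. Hence some minor of order $\dim L_v$ in the Jacobian of this law, taken with respect to the parameters inside the blob only, is a nonzero polynomial. At a point where these minors are nonzero for all $v$, the implicit function theorem lets us hold the law of every piece fixed as the cut edge lengths vary. These laws determine the gene tree distribution.
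\end{proof}

\medskip

Theorem \ref{thm:main} is consistent with the positive results for restricted classes of networks cited in the introduction. It shows that such results depend on excluding saturated networks, or on distinguishing nothing among them beyond the tree of blobs. It also does not say that two saturated networks agree for all parameter values. Inequalities may exclude a particular network for particular data, as happens for 3-cycles \cite{ABGR}. What fails is any rule that is correct outside a set of measure zero.

For data analysis, Theorem \ref{thm:quartet} lists the polynomial equalities available to a quartet-based test of a proposed tree of blobs, when nothing is assumed about the blobs. Tests applied to one set of four taxa at a time see only the relations (b). The relations (c) and (d) compare different sets of taxa, and together these are all there are.

Several questions remain. We have no combinatorial characterization of saturated networks, and we have shown that horizontal transfers among the sampled species suffice for saturation only for quartets and a star tree of blobs. The class of $Y$-saturated networks depends on $Y$, so our results do not address a fixed network with unlimited sampling within taxa. They also do not cover gene tree branch lengths or correlated inheritance at hybrid nodes.

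\end{document}
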